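# A Short Proof of Polynomial Solvability for Capacitated Lot Sizing with Periodic Carbon Emission Constraints and a Fixed Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the single item capacitated lot sizing problem with $M$ production modes and a limit on the average emission per unit in each of $T$ periods. For fixed $M$ and time-invariant capacities, emission parameters and production costs, Koca and Köksalan gave an $O(T^{2M'+2})$ algorithm, where $M'$ counts the breakpoints that separate the concave pieces of the one-period cost function. We give a short, self-contained proof of this theorem. One observation on the vertices of a polytope replaces their case analysis of the cost function, and a single recursion over cumulative production replaces the dynamic program on regeneration intervals. The proof still needs fixed $M$ and time-invariant capacities and emission parameters, but the costs may vary over time. Under the same assumptions, a small refinement gives the bound $O(T^{\min\{M',M^2\}+2})$ and covers the variant with at most two setups per period.

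**Keywords:** Capacitated lot sizing, Periodic carbon emission constraints, Multi-mode, Breakpoints, Dynamic programming

## 1 Introduction

A manufacturer that must keep its average emission per unit below a limit can use cheap, polluting resources only together with cleaner ones. Absi et al. (2013) introduced this requirement into dynamic lot sizing and solved the uncapacitated problem with one such constraint per period in polynomial time.

Koca and Köksalan (2021) add resource capacities and call the problem CLS-PC. They show that it is NP-Hard when the number $M$ of resources is part of the input. Their main result is an $O(T^{2M'+2})$ algorithm for fixed $M$ and time-invariant capacities, emission parameters and production costs. Its proof has two stages. First, the one-period cost function is built from two families of resource combinations, with six scenarios for increasing production, each with its own conditions, slope and length. Second, this function is passed to the algorithm of Koca et al. (2014) for piecewise concave costs. A further dynamic program treats the variant with at most two setups per period. A revised version appeared as Koca and Köksalan (2023); our comparisons and section references are to the 2021 text.

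The second stage has been studied extensively. It rests on the fractional period property of Florian and Klein (1971) and Swoveland (1975). For piecewise linear costs with $m$ breakpoints, Ou (2017) and Papadopoulos (2024) obtain running times $O(T^{m+2}\log T)$ and $O(T^{m+2})$. Papadopoulos (2026a) treats piecewise concave costs by Monge matrix searching. These algorithms take the cost function as input, so they leave the first stage in place. Kulkarni and Bansal (2019) solve a problem with a fixed number of capacitated modules and no emission constraint.

The work closest in method to ours uses cumulative production levels as states, an idea that goes back to Kırca (1990). Mehiri et al. (2026) develop it for lower and upper production bounds, and Papadopoulos (2026b) for all-units discounts. The block-shifting argument in our Property 2 is the one in Theorem 3.2 of the latter paper, with concavity in place of an extreme point assumption. We do not claim it as new.

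In this paper, we shorten both stages.

- We join every pair of vertices of each one-period production polytope by a chord. The cost function is the lower envelope of these chords (Property 1). This elementary polyhedral fact removes all the scenarios, and it never distinguishes clean resources from polluting ones.
- We use one plain recursion and count its terms (Theorem 2). The count gives exactly the exponent $2M'+2$, without regeneration intervals, prefix and suffix tables or matrix searching.

Properties 1 and 2 and the proof of Theorem 2 form the entire proof of the main theorem. No lot sizing result is used without proof. Since the horizontal positions of the chord ends do not depend on the costs, the assumption of time-invariant costs can be dropped.

Section 2 states the problem, and Section 3 gives its structural properties. Section 4 proves the main theorem and then improves its exponent. Section 5 treats the variant with two setups, and Section 6 concludes.

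## 2 Problem Definition and Formulation

Period $t=1,\dots,T$ has demand $d_t$ and unit holding cost $h_t$. Resource $m=1,\dots,M$ has capacity $C^m>0$, setup cost $f_t^m$ and unit cost $p_t^m$. Its unit emission minus the permitted average is $\bar e^m$. All data are rational, and demands and costs are nonnegative. A resource is *green* if $\bar e^m\le0$ and *regular* otherwise. There are $M_g\ge1$ green and $M_r$ regular resources. With production quantities $x_t^m$, setups $y_t^m$ and inventories $s_t$, CLS-PC is

$$
\begin{aligned}
\min\ &\sum_{t=1}^T\Big(h_ts_t+\sum_{m=1}^M(f_t^my_t^m+p_t^mx_t^m)\Big)\\
\text{s.t. }\ &s_{t-1}+\sum_{m}x_t^m=d_t+s_t,\qquad \sum_m\bar e^mx_t^m\le0 &&\text{for all }t,\\
&0\le x_t^m\le C^my_t^m,\qquad y_t^m\in\{0,1\} &&\text{for all }t,m,\\
&s_0=0,\qquad s_t\ge0 &&\text{for all }t.
\end{aligned}\tag{1}
$$

CLS2-PC has the additional constraints $\sum_my_t^m\le2$. To treat both problems at once, we call a set $S$ of resources *allowed* if it may be set up in one period. Running times count arithmetic operations and comparisons, with constants that depend only on $M$.

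For an allowed set $S$, define

$$
P_S=\Big\{x\in\mathbb R^M:\ 0\le x^m\le C^m\ (m\in S),\ \ x^m=0\ (m\notin S),\ \ \sum_m\bar e^mx^m\le0\Big\}.
$$

Write $q(x)=\sum_mx^m$ and $c_t(S,x)=\sum_{m\in S}(f_t^m+p_t^mx^m)$. The least cost of producing $X$ units in period $t$ is

$$
\gamma_t(X)=\min\{c_t(S,x):\ S\text{ allowed},\ x\in P_S,\ q(x)=X\}.
$$

Each $q(P_S)$ is a closed interval starting at $0$. Hence $\gamma_t$ is defined on an interval $[0,\bar C]$, and $\bar C>0$ because there is a green resource.

Let $D_t=d_1+\dots+d_t$ with $D_0=0$, and let $z_t=D_t+s_t$ be the cumulative production. Then (1) is equivalent to

$$
\min\ \sum_{t=1}^T\big(\gamma_t(z_t-z_{t-1})+h_t(z_t-D_t)\big)\quad\text{s.t.}\quad z_0=0,\quad z_t\ge D_t,\quad 0\le z_t-z_{t-1}\le\bar C.\tag{2}
$$

A feasible solution of (2) is called a *plan*.

## 3 Complexity and Structural Properties of Optimal Solutions

For completeness, we first record Theorems 1 and 2 of Koca and Köksalan (2021), with condensed versions of their arguments. Neither is used later. A resource is *fractional* in period $t$ if $0<x_t^m<C^m$.

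**Theorem 1.** *(a) If $M$ is part of the input, CLS-PC is NP-Hard even for $T=1$. (b) Every feasible instance has an optimal solution with at most two fractional resources in each period.*

*Proof.* (a) Given a subset sum instance with positive integers $a_1,\dots,a_M$ and target $A$, take $f_1^m=C^m=a_m$, $p_1^m=\bar e^m=h_1=0$ and $d_1=A$. The cost of a solution equals the capacity set up, which must be at least $A$. So cost $A$ is attainable exactly when some subset sums to $A$.

(b) Take an optimal solution with the fewest fractional quantities. If a period has three, some nonzero change of these three preserves both total production and total emission. Follow it, in a direction that does not increase the cost, until one of them reaches a bound. This contradicts the choice of the solution. □

From now on, $M$ is fixed. The polytope $P_S$ is a box cut by one half-space. Each of its vertices is therefore either a corner of the box or a point where an edge of the box crosses the hyperplane $\sum_m\bar e^mx^m=0$. So all vertices can be listed in constant time. Let

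$$
Q=\{q(v):\ v\text{ is a vertex of }P_S\text{ for some allowed }S\}.
$$

This set has constant size, contains $0$ and $\bar C$, and does not depend on the costs.

Let $u,v$ be vertices of the same $P_S$, with $u=v$ or $q(u)<q(v)$. The segment in the plane from $(q(u),c_t(S,u))$ to $(q(v),c_t(S,v))$ is called a *chord* of period $t$. Each period has a constant number of chords.

**Property 1.** *For $X\in[0,\bar C]$, the value $\gamma_t(X)$ is the least height at $X$ of a chord of period $t$. If $X\notin Q$, then $\gamma_t$ is concave near $X$.*

*Proof.* The affine map $x\mapsto(q(x),c_t(S,x))$ sends $P_S$ onto the convex hull of the images of its vertices. This is a convex polygon, possibly degenerate, and it contains the chords of $S$. Its lowest point over $X$, if there is one, is a corner or lies on a nonvertical side, so it lies on a chord. Minimizing over $S$ proves the first claim.

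If $X\notin Q$, no chord ends at $X$, so the same chords lie over all points near $X$. There $\gamma_t$ is a minimum of affine functions, and hence concave. □

Scanning the chords gives $\gamma_t(X)$ in constant time, and interpolating between $u$ and $v$ gives a cheapest allocation. Also, $\gamma_t$ is affine between consecutive values of $X$ at which chords end or cross. Inspecting these values identifies the following points in constant time per period.

**Definition 1.** *The **breakpoints** are $0$, $\bar C$, and the points of $(0,\bar C)$ at which some $\gamma_t$ is discontinuous or its slope increases. We denote them by $0=b_0<b_1<\dots<b_{M'}=\bar C$.*

Every $\gamma_t$ is concave on each open interval $(b_{i-1},b_i)$. Any other subdivision of $[0,\bar C]$ with this property contains the breakpoints. So, for time-invariant costs, $M'$ is at most the number of "important breakpoints" in the bound of Koca and Köksalan (2021). By Property 1, all breakpoints lie in $Q$. Thus $M'$ is bounded by a function of $M$, even when the costs vary over time.

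**Property 2.** *If the instance is feasible, there is an optimal plan in which every $z_t$ equals some $D_k$ plus or minus a sum of at most $T$ breakpoints, with repetitions allowed.*

*Proof.* The feasible set of (1) is compact, so there is an optimal plan $z$ with the least value of $\sum_tz_t$. Cut the sequence $0,1,\dots,T$ between $t-1$ and $t$ whenever $z_t-z_{t-1}$ is not a breakpoint. Within each resulting block, consecutive values of $z$ differ by breakpoints. It therefore suffices to show that every block contains an index $k$ with $z_k=D_k$.

Suppose that $z_t>D_t$ throughout a block $I$. Then $0\notin I$. Add $\varepsilon$ to $z_t$ for all $t\in I$. The only production quantities that change are those at the one or two cuts bounding $I$, and they are not breakpoints. Hence, for small $|\varepsilon|$, we still have a plan, and its cost is concave in $\varepsilon$. This cost has a minimum at the interior point $\varepsilon=0$, so it is constant. A negative $\varepsilon$ now gives an optimal plan with smaller $\sum_tz_t$, a contradiction. □

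## 4 CLS-PC

### 4.1 The main theorem

**Theorem 2.** *If $M$ is fixed and the capacities and emission parameters are time-invariant, then CLS-PC and CLS2-PC can each be solved in $O(T^{2M'+2})$ time, which is polynomial. Here $M'$ is given by Definition 1 for the problem at hand, and the costs may depend on the period.*

*Proof.* By Property 2, we may restrict every $z_t$ to

$$
Z=\Big\{D_k+\sum_{i=1}^{M'}n_ib_i:\ 0\le k\le T,\ \ n_i\in\{-T,\dots,T\}\Big\},
$$

a set of size $O(T^{M'+1})$. Sort it once. For $z\in Z$, let $V_t(z)$ be the least cost of periods $1,\dots,t$ when all cumulative quantities lie in $Z$ and $z_t=z$. Thus $V_0(0)=0$ and $V_0(z)=\infty$ for $z\ne0$. For $t\ge1$, we have $V_t(z)=\infty$ if $z<D_t$, and otherwise

$$
V_t(z)=h_t(z-D_t)+\min_{w\in Z\cap[z-\bar C,\,z]}\big\{V_{t-1}(w)+\gamma_t(z-w)\big\}.\tag{3}
$$

The optimal value is $\min_zV_T(z)$, which is infinite exactly when the instance is infeasible. Tracing back the minimizers gives an optimal plan, and Property 1 gives the allocations.

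It remains to count the terms in (3). Since $b_{M'}=\bar C$, once $k,n_1,\dots,n_{M'-1}$ are chosen, at most two values of $n_{M'}$ give a point of $[z-\bar C,z]$. So each minimum has $O(T^{M'})$ terms. They are consecutive in the sorted list, ending at $z$, and each takes constant time. The total is

$$
T\cdot O(T^{M'+1})\cdot O(T^{M'})=O(T^{2M'+2}),
$$

which also covers the sorting. □

Every number computed is a sum of $O(T)$ rational expressions of bounded size in the data, the $D_k$ and the $n_i$. The algorithm is therefore also polynomial in the bit model.

### 4.2 A smaller exponent

The same recursion gives a stronger bound, using two ideas from earlier work. One is to process a period in a linear scan of the sorted states (Mehiri et al., 2026; Papadopoulos, 2026b). The other is to count additive generators instead of breakpoints, as in the additive dimension of Mehiri et al. (2026). What is specific to our problem is that $M^2$ generators suffice.

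**Theorem 3.** *Under the assumptions of Theorem 2, both problems can be solved in $O(T^{\min\{M',M^2\}+2})$ time.*

*Proof.* Consider a chord over $[a,b]$ with height $\alpha+\beta X$, taking $\beta=0$ if $a=b$. By Property 1, the minimum in (3) is the least, over all chords, of

$$
\alpha+\beta z+\min\{V_{t-1}(w)-\beta w:\ w\in Z,\ z-b\le w\le z-a\}.
$$

As $z$ increases, both ends of this window move to the right, so the standard sliding window method applies. Keep a list of candidates $w$ with keys $V_{t-1}(w)-\beta w$. Append each entering $w$ after deleting from the back all entries whose key is at least its own. Then delete from the front the entries that have left the window. The front entry attains the minimum, and an empty list means $+\infty$. Each $w$ enters and leaves at most once, so a period takes $O(|Z|)$ time. The total, including the sorting, is $O(T|Z|)=O(T^{M'+2})$.

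Next, put

$$
g_{jj}=C^j,\qquad g_{ij}=C^j\Big(1-\frac{\bar e^j}{\bar e^i}\Big)\quad(i\ne j,\ \bar e^i\ne0).
$$

Let $v$ be a vertex of some $P_S$, and let $A$ be the set of resources that it uses at full capacity. If $v$ is a corner of the box, then $q(v)=\sum_{j\in A}g_{jj}$. Otherwise $v$ has one fractional coordinate $v^i=-\sum_{j\in A}\bar e^jC^j/\bar e^i$, and $q(v)=\sum_{j\in A}g_{ij}$.

Every breakpoint lies in $Q$, so it is a combination of these at most $M^2$ numbers with coefficients $0$ or $1$. By Property 2, we may replace $Z$ with

$$
Z'=\Big\{D_k+\sum_{i,j}n_{ij}g_{ij}:\ 0\le k\le T,\ \ n_{ij}\in\{-T,\dots,T\}\Big\}.
$$

This set has $O(T^{M^2+1})$ elements, so the same scan takes $O(T^{M^2+2})$ time. We use $Z$ if $M'\le M^2$ and $Z'$ otherwise. □

**Remark 1.** *The number $M'$ can be exponential in $M$. In CLS-PC with only green resources, $p_t^m=0$ and $f_t^m=C^m=2^{m-1}$, we have $\gamma_t(X)=\lceil X\rceil$ and $M'=2^M-1$. The exponent in Theorem 3 never exceeds $M^2+2$.*

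**Remark 2.** *For $M=2$, this example has three positive breakpoints, whereas Section 4 of Koca and Köksalan (2021) counts two. Their $O(T^6)$ bound for two resources nevertheless holds. A rectangle cut by a line through its corner $0$ leaves at most three nonzero vertices, so $M'\le3$ and Theorem 3 gives $O(T^5)$.*

## 5 CLS-PC with at most two setups at each period (CLS2-PC)

Koca and Köksalan (2021) form $\bar M=M_g^2+M_gM_r$ resource pairs and state their bound for this problem as $O(T^{2\bar B+2})$. Here $\bar B$ is the total number of breakpoints of the cost functions of the pairs and of one dummy resource. Each pair contributes at least one, so $\bar B\ge\bar M$, and the following theorem implies their bound.

**Theorem 4.** *Under the assumptions of Theorem 2, CLS2-PC can be solved in $O(T^{2\bar M+2})$ time.*

*Proof.* We count the nonzero vertices of the polytopes $P_S$ with $|S|\le2$. There are $M_g$ with one positive coordinate. Each unordered pair of green resources adds one more. Each pair of a green and a regular resource adds at most two, by the observation in Remark 2. Two regular resources add none. Hence

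$$
M'\le|Q|-1\le M_g+\binom{M_g}{2}+2M_gM_r\le2\bar M,
$$

and Theorem 3 applies. □

## 6 Conclusion

For a fixed number of resources with time-invariant capacities and emission parameters, the polynomial solvability of CLS-PC follows from two short properties and one recursion. The one-period cost is a lower envelope of chords, and some optimal cumulative production plan lies on a grid of polynomial size. The argument also covers time-dependent costs and the variant with two setups per period. We do not know whether the exponent $M^2+2$ can be replaced by one that is linear in $M$.
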